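# Solvability of Single Minimax Location Problems with Weights and Set-up Costs in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The conjugate dual of a single minimax location problem always has an optimal solution, but the location problem itself may have none. We ask how its solvability depends on the weights and set-up costs, for unconstrained problems in a real Banach space with all distances measured by the norm. Call a weight vector critical if the weighted problem is unsolvable for some choice of points, repetitions being allowed. We prove that a set of weight vectors is the critical set of some Banach space if and only if its members have at least three entries and it is stable under permuting, scaling and appending a weight not exceeding the largest one. The space can be chosen such that all weighted Fermat-Torricelli problems are solvable or, if the set is non-empty, such that one of them is not. This determines all implications between the solvability of nonlinear problems with continuous, strictly increasing and unbounded costs. In particular, $c_0$ has an equivalent norm for which every finite set has a Chebyshev center, although a weighted problem with three points is unsolvable. This answers a problem of Veselý and contradicts a recently announced answer to it.

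**Key words:** Minimax Location Problems, Set-up Costs, Weighted Chebyshev Centers, Fermat-Torricelli Problems, Gauges, Renorming.

## 1 Introduction

Wanka and Wilfer [8] developed a conjugate duality theory for nonlinear minimax location problems with set-up costs and for linear ones without set-up costs, and they related the latter to Fermat-Torricelli problems. Their dual problems are always solvable, whereas their necessary optimality conditions presuppose an optimal location. Such a location exists in reflexive Banach spaces, but not in general (see [2], [7]). Indeed, every non-reflexive Banach space can be renormed such that three points have no Chebyshev center [4], or such that a finite set has no Fermat-Torricelli point [3].

In this paper we ask whether the models of [8] differ with respect to solvability. Suppose that the problems with certain costs are solvable in a Banach space, wherever the given points lie. For which other costs must the same be true? We consider unconstrained problems with finitely many, not necessarily distinct, points and measure all distances by the norm.

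The closest earlier work is due to Veselý [6]. He proved that solvability of the minimax problems for *all* weights implies solvability for every continuous, monotone and coercive function of the distances, and he denoted the class of these spaces by (GC). In [6, Problem 2.9] he asked whether there is a space outside (GC) in which every finite set has an ordinary Chebyshev center. When only the optimal values in a space and in a subspace are compared, equal weights are known to control all weights. This is [1, Theorem 2.6], which follows ideas of [5]. The note [9] announces that they also control solvability, i.e. that no such space exists. Our Corollary 4.1 contradicts that statement. We do not analyse the argument of [9], and our construction is explicit and independent of it.

We show that the solvability for different weight vectors is linked only by trivial relations. Every set of weight vectors which respects these relations is exactly the set on which solvability can fail in a suitable, possibly non-separable, Banach space. Moreover, the space can be chosen such that every continuous convex function of the distances which increases strictly in each of them attains its minimum. Veselý's problem is the special case in which this set is non-empty and contains no constant vector.

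Section 2 introduces the problems and reduces their solvability to an intersection property of balls. In Section 3 we construct the spaces. Section 4 contains the characterization for linear problems, its extension to nonlinear problems with set-up costs, and an example in which the dual problem is also discussed.

## 2 Preliminaries

### 2.1 Linear location problems and intersections of balls

Let $X$ be a real Banach space and $B(p,r)$ the closed ball with center $p$ and radius $r$. A *weight vector* is an element $w\in(0,\infty)^n$, where $n\ge 1$ is arbitrary, and $\max w$ denotes its largest entry. For points $p_1,\dots,p_n\in X$, which may coincide, we consider

$$(P_w)\qquad \inf_{x\in X}\max_{1\le i\le n} w_i\|x-p_i\|$$

and

$$(P_f)\qquad \inf_{x\in X} f(\|x-p_1\|,\dots,\|x-p_n\|).$$

Throughout the paper, $f:\mathbb R^n_+\to\mathbb R$ is continuous, convex and strictly increasing in each variable. Thus $(P_f)$ covers the weighted Fermat-Torricelli problems and the minimization of $\sum_i w_i\|x-p_i\|^\lambda$ for $1\le\lambda<\infty$. We write $v(P)$ for the optimal value of a problem $(P)$. If $w$ is constant, the optimal solutions of $(P_w)$ are the Chebyshev centers of $\{p_1,\dots,p_n\}$.

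**Definition 2.1.** *A weight vector $w$ is critical for $X$ if $(P_w)$ has no optimal solution for some choice of $p_1,\dots,p_n$. The set of all critical vectors is denoted by $\mathcal W(X)$.*

*Balls $B(p_i,r_i)$ with $r_i>0$, $i=1,\dots,n$, form a gap if they have no common point in $X$, but some sequence $(x_l)$ in $X$ satisfies $\limsup_l\|x_l-p_i\|\le r_i$ for all $i$.*

The next lemma follows the idea of [6, Theorem 2.7], applied to a single weight vector.

**Lemma 2.1.** *One has $w\in\mathcal W(X)$ if and only if there is a gap with radii $r_i=1/w_i$.*

**Proof.** For such a gap the objective function of $(P_w)$ exceeds $1$ everywhere and has infimum $1$. Conversely, let $(P_w)$ be unsolvable. Then $v(P_w)>0$, since otherwise a minimizing sequence would converge to $p_1$. After dividing the points by $v(P_w)$, the optimal value is $1$ and is not attained. Hence the balls $B(p_i,1/w_i)$ form a gap. □

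**Definition 2.2.** *For $w\in(0,\infty)^m$ and $w'\in(0,\infty)^n$ we write $w\preceq w'$ if there are distinct indices $i_1,\dots,i_m$ with*

$$\frac{w'_{i_j}}{\max w'}=\frac{w_j}{\max w},\qquad j=1,\dots,m.$$

*A set $\mathcal A$ of weight vectors generates the set $\mathcal A^\uparrow:=\{w:\alpha\preceq w\text{ for some }\alpha\in\mathcal A\}$. A set $\mathcal W$ is admissible if $\mathcal W^\uparrow=\mathcal W$ and each of its members has at least three entries.*

The relation $\preceq$ is reflexive and transitive. It says that $w'$ arises from $w$ by scaling, permuting and appending weights which do not exceed the largest one.

**Lemma 2.2.** *For every Banach space $X$ the set $\mathcal W(X)$ is admissible.*

**Proof.** One ball does not form a gap. If two balls formed a gap, then $\|p_1-p_2\|\le r_1+r_2$, and $(r_2p_1+r_1p_2)/(r_1+r_2)$ would be a common point.

Now let $w\preceq w'$, where we may assume $\max w=\max w'=1$, and let $(P_w)$ be unsolvable for $p_1,\dots,p_m$. Choose $j_0$ with $w_{j_0}=1$. Assign $p_j$ to the index $i_j$ and $p_{j_0}$ to all remaining indices. Then $(P_{w'})$ has the same objective function as $(P_w)$. □

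### 2.2 Nonlinear location problems with set-up costs

A *cost structure* is a tuple $\varphi=(\varphi_1,\dots,\varphi_n)$ with $\varphi_i=h_i+a_i$, where $a_i\in\mathbb R$ is a set-up cost and $h_i:\mathbb R_+\to\mathbb R_+$ is continuous, strictly increasing and unbounded. This includes the convex costs of [8, Corollary 3.1]. We call $\varphi$ *solvable in $X$* if

$$(P_\varphi)\qquad \inf_{x\in X}\max_{1\le i\le n}\{h_i(\|x-p_i\|)+a_i\}$$

has an optimal solution for all $p_1,\dots,p_n\in X$. Put $\lambda_0:=\max_i\varphi_i(0)$ and

$$\Lambda(\varphi):=\left\{\left(\frac1{\varphi_1^{-1}(\lambda)},\dots,\frac1{\varphi_n^{-1}(\lambda)}\right):\lambda>\lambda_0\right\}.$$

**Lemma 2.3.** *The cost structure $\varphi$ is solvable in $X$ if and only if $\Lambda(\varphi)\cap\mathcal W(X)=\emptyset$.*

**Proof.** If there is a gap with radii $\varphi_i^{-1}(\lambda)$, then for its centers the objective function of $(P_\varphi)$ exceeds $\lambda$ everywhere and has infimum $\lambda$.

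Conversely, let $(P_\varphi)$ be unsolvable and $\lambda:=v(P_\varphi)\ge\lambda_0$. If $\lambda=\varphi_i(0)$ for some $i$, a minimizing sequence would converge to $p_i$, which would be optimal. So $\lambda>\lambda_0$, and the balls $B(p_i,\varphi_i^{-1}(\lambda))$ form a gap. The assertion follows from Lemma 2.1. □

## 3 Banach spaces with prescribed critical weights

### 3.1 Construction of the gauge

We fix $\chi\in\{0,1\}$ and a set $\mathcal A$ of weight vectors $\alpha=(\alpha_1,\dots,\alpha_m)$ with $m=m(\alpha)\ge3$ and $\max\alpha=1$. The set $\mathcal A$ will determine the critical weights, and $\chi$ will determine the behaviour of the problems $(P_f)$.

For each $\alpha\in\mathcal A$ take a Euclidean space $\mathcal H_\alpha$ of dimension $m-1$ and unit vectors $b_{(\alpha,1)},\dots,b_{(\alpha,m)}\in\mathcal H_\alpha$ forming a regular simplex. Their sum is zero, any $m-1$ of them are linearly independent, and two different ones have scalar product $-1/(m-1)$. Let $\mathcal H$ be the orthogonal Hilbert sum of the spaces $\mathcal H_\alpha$, with norm $|\cdot|$.

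Let $\Gamma$ be the disjoint union of

$$\Gamma_1:=\{(\alpha,j):\alpha\in\mathcal A,\ 1\le j\le m(\alpha)\}\qquad\text{and}\qquad \Gamma_0:=\{-1,1\}\times\{0,1\}.$$

To its elements we assign the following data.

- For $\gamma=(\alpha,j)\in\Gamma_1$ let $s_\gamma:=\alpha_j$. Let $u_\gamma:=\chi$ if $j=1$, $u_\gamma:=-\chi$ if $j=2$, and $u_\gamma:=0$ if $j\ge3$.
- For $\gamma\in\Gamma_0$ let $(u_\gamma,s_\gamma):=\gamma$ and $b_\gamma:=0$.
- For all $\gamma\in\Gamma$ let $L_\gamma:=2-|u_\gamma|$.

We denote the unit vectors of $\ell_1(\Gamma)$ by $e_\gamma$. For $t\in\ell_1(\Gamma)$ define

$$u(t):=\sum_\gamma u_\gamma t_\gamma,\quad s(t):=\sum_\gamma s_\gamma t_\gamma,\quad q(t):=\sum_\gamma(1-s_\gamma)|t_\gamma|,\quad Tt:=\sum_\gamma L_\gamma t_\gamma b_\gamma,$$

and, if $|u(t)|\le1$,

$$\beta(t):=1+\sqrt{1-u(t)^2}-|Tt|.$$

Every vector in the linear span of the $b_\gamma$ can be written as $T\tau$ with $u(\tau)=0$. Indeed, the coordinates in $\Gamma_0$ allow us to change $u(\tau)$ without changing $T\tau$.

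**Lemma 3.1.** *If $\|t\|_1\le1$, then $\beta(t)\ge0$, with equality if and only if $t=\pm e_\gamma$ for some $\gamma\in\Gamma_1$.*

**Proof.** We have $|u(t)|\le 1$ and

$$|Tt|\le\sum_{\gamma\in\Gamma_1}L_\gamma|t_\gamma|\le\sum_{\gamma\in\Gamma}L_\gamma|t_\gamma|\le2\|t\|_1-|u(t)|\le2-|u(t)|\le1+\sqrt{1-u(t)^2}.$$

If equality holds throughout, then $t$ vanishes on $\Gamma_0$, $\|t\|_1=1$, and all non-zero vectors $t_\gamma b_\gamma$ have the same direction. Since $m(\alpha)\ge3$, no two of the vectors $b_\gamma$, $\gamma\in\Gamma_1$, are parallel. Hence $t=\pm e_\gamma$. The converse holds because $u_\gamma\in\{-1,0,1\}$. □

Now put

$$Z:=\ell_1(\Gamma)\times\ell_\infty,\qquad X:=\ell_1(\Gamma)\times c_0\subseteq Z.$$

For $y=(y_k)_{k\ge1}\in\ell_\infty$ let

$$\mu(y):=\sum_{k\ge1}2^{-k}|y_k|,\qquad \nu(y):=3\sum_{k\ge1}4^{-k}y_k .$$

We define $K$ as the set of all $(t,y)\in Z$ satisfying

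$$|u(t)|\le1,\qquad \beta(t)\ge0,\qquad \mu(y)\le8, \tag{1}$$

$$\|t\|_1+|\nu(y)-s(t)|\le1+\Phi(t,y), \tag{2}$$

$$|y_k|+q(t)\le1+\frac1k\,\Phi(t,y)\quad\text{for all }k\ge1, \tag{3}$$

where

$$\Phi(t,y):=\sqrt{\beta(t)\,(8-\mu(y))}.$$

For $\gamma\in\Gamma_1$ let $z_\gamma:=(e_\gamma,s_\gamma\mathbf 1)$, where $\mathbf 1=(1,1,\dots)$. Since $s_\gamma>0$, we have $z_\gamma\notin X$.

**Lemma 3.2.** *(a) The gauge of $K$ is a norm on $Z$, equivalent to the product norm, with closed unit ball $K$. On $K$ one has $\Phi\le4$ and $\mu(y)\le5$.*

*(b) The points $(t,y)\in K$ with $\beta(t)=0$ are exactly the points $\pm z_\gamma$, $\gamma\in\Gamma_1$.*

**Proof.** (a) The functions $\beta$ and $8-\mu$ are concave. Hence (1) defines a convex set, on which their geometric mean $\Phi$ is concave. The left-hand sides of (2) and (3) are convex. All these functions are continuous and even, so $K$ is convex, closed and symmetric.

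From $\beta\le2$ we get $\Phi\le4$ wherever (1) holds. Thus $\|t\|_1\le5$ and $\mu(y)\le\|y\|_\infty\le5$ on $K$. Finally, by Lemma 3.1, $K$ contains every $(t,y)$ with $\|t\|_1\le1/3$ and $\|y\|_\infty\le1/3$.

(b) If $\beta(t)=0$, then $\Phi(t,y)=0$, and (2) gives $\|t\|_1\le1$. By Lemma 3.1, $t=\sigma e_\gamma$ with $\sigma=\pm1$ and $\gamma\in\Gamma_1$. Now (2) and (3) say that $\nu(y)=\sigma s_\gamma$ and $\|y\|_\infty\le s_\gamma$. The coefficients of $\nu$ are positive and sum to $1$, so $y=\sigma s_\gamma\mathbf 1$. Conversely, the points $\pm z_\gamma$ satisfy (1)–(3) with $\beta=0$. □

In the rest of this section $\|\cdot\|$ denotes the gauge of $K$. Equipped with this norm, $X=X(\mathcal A,\chi)$ is a Banach space. It is isomorphic to $c_0$ if $\mathcal A$ is finite, and it is separable if $\mathcal A$ is countable.

**Remark 3.1.** *Destroying a center by means of a functional such as $\nu$, which does not attain its norm on $c_0$, is a classical device (see [7]). The purpose of $\Phi$ is to keep all the other centers. Cutting off a sequence $y\notin c_0$ at a suitable index $N$ costs $O(4^{-N})$ in (2), but gains a multiple of $2^{-N}$ through $\mu$. This gain is missing only at the points $\pm z_\gamma$. The next subsection makes this precise.*

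### 3.2 Description of the gaps

We show first that the balls of a gap meet in $Z$.

**Lemma 3.3.** *Let $p_i\in X$ and $r_i>0$, $i=1,\dots,n$, and let $(x_l)$ be a sequence in $X$ with $\limsup_l\|x_l-p_i\|\le r_i$ for all $i$. Then there is $z\in Z$ with $\|z-p_i\|\le r_i$ for all $i$.*

**Proof.** Write $x_l=(t^{(l)},y^{(l)})$. The sequence is bounded and the union of the supports of the $t^{(l)}$ is countable. Passing to a subsequence, we have $t^{(l)}\to t\in\ell_1(\Gamma)$ and $y^{(l)}\to y\in\ell_\infty$ coordinatewise. Put $d^{(l)}:=t^{(l)}-t$.

Each pair $(u_\gamma,s_\gamma)$ is a convex combination of the four points of $\Gamma_0$. Let $Qe_\gamma\in\ell_1(\Gamma_0)\subseteq\ell_1(\Gamma)$ be the coefficient vector of such a combination. Then $u(Qe_\gamma)=u_\gamma$, $s(Qe_\gamma)=s_\gamma$ and $q(Qe_\gamma)=1-s_\gamma$. Therefore the resulting linear operator $Q:\ell_1(\Gamma)\to\ell_1(\Gamma_0)$ satisfies

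$$u(Qd)=u(d),\quad s(Qd)=s(d),\quad \|Qd\|_1\le\|d\|_1,\quad q(Qd)\le q(d),\quad TQd=0 .$$

After passing to a further subsequence, $Qd^{(l)}$ converges in norm to some $\bar d\in\ell_1(\Gamma_0)$. Set $\bar t:=t+\bar d$ and $z:=(\bar t,y)$.

Fix $(t',y')\in X$. Then the following statements hold.

- We have $u(t^{(l)}-t')\to u(\bar t-t')$ and $s(t^{(l)}-t')\to s(\bar t-t')$.
- For $\pi\in\{\|\cdot\|_1,q\}$, dominated convergence gives $\pi(t^{(l)}-t')=\pi(t-t')+\pi(d^{(l)})+o(1)$. Since $\pi(d^{(l)})\ge\pi(Qd^{(l)})$, it follows that $\pi(\bar t-t')\le\liminf_l\pi(t^{(l)}-t')$.
- The sequence $Td^{(l)}$ is bounded and its component in each $\mathcal H_\alpha$ tends to zero, so it tends weakly to zero. Since $T\bar d=0$, we get $|T(\bar t-t')|\le\liminf_l|T(t^{(l)}-t')|$.
- The values of $\mu$, of $\nu$ and of each coordinate at $y^{(l)}-y'$ converge to those at $y-y'$.

With $r_{i,l}:=\max\{r_i,\|x_l-p_i\|\}\to r_i$, we have $(x_l-p_i)/r_{i,l}\in K$. All the functions just listed are positively homogeneous. Hence $(z-p_i)/r_i$ satisfies (1), and the value of $\Phi$ there is at least the upper limit of its values along the sequence. The left-hand sides of (2) and (3) are at most the corresponding lower limits. Thus $(z-p_i)/r_i\in K$. □

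Next we examine when a common point in $Z$ can be replaced by one in $X$. Suppose that

$$p_i=(t^i,y^i)\in X,\quad r_i>0,\quad z=(t,y)\in Z\setminus X,\quad (\xi^i,\eta^i):=\frac{z-p_i}{r_i}\in K,\quad i=1,\dots,n. \tag{4}$$

Put $\theta:=\limsup_k|y_k|>0$. Since $y^i\in c_0$, taking the upper limit over $k$ in (3) gives

$$q(\xi^i)+\frac\theta{r_i}\le1,\qquad i=1,\dots,n. \tag{5}$$

Let $J:=\{i:\beta(\xi^i)=0\}$. For $i\in J$, Lemma 3.2(b) gives $(\xi^i,\eta^i)=\sigma_iz_{\gamma_i}$ with $\sigma_i=\pm1$ and $\gamma_i\in\Gamma_1$. Then $y_k$ converges to the non-zero number $\sigma_ir_is_{\gamma_i}$. Consequently, there is a single sign $\sigma$ such that

$$(\xi^i,\eta^i)=\sigma z_{\gamma_i}\quad\text{and}\quad r_is_{\gamma_i}=\theta\qquad\text{for all }i\in J. \tag{6}$$

**Lemma 3.4.** *(truncation) In the situation (4), let $\tau\in\ell_1(\Gamma)$ with $u(\tau)=0$ and $\rho\in\mathbb R^n$ satisfy the following conditions:*

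*(i) $\rho_i\ge0$ whenever $|u(\xi^i)|=1$;*

*(ii) for every $i\in J$, either $\sigma\langle b_{\gamma_i},T\tau\rangle<L_{\gamma_i}\rho_i$, or both $u_{\gamma_i}\ne0$ and $\rho_i>0$.*

*Then there are arbitrarily small $\delta>0$ for which the balls $B(p_i,r_i+\delta\rho_i)$ have a common point in $X$.*

**Proof.** Let $N$ tend to infinity through the indices with $|y_N|\ge\theta/2$, and put

$$\delta:=4^{-N},\qquad x_N:=\big(t+\delta\tau,\ (y_1,\dots,y_{N-1},0,0,\dots)\big)\in X.$$

Fix $i$, and write $(\xi,\eta):=(\xi^i,\eta^i)$ and $(\tilde\xi,\tilde\eta):=(x_N-p_i)/(r_i+\delta\rho_i)$. As there are finitely many $i$, it suffices to show that $(\tilde\xi,\tilde\eta)\in K$ for all large $N$. The constants below do not depend on $N$ or $k$.

By construction, and because $y^i\in c_0$,

$$\|\tilde\xi-\xi\|_1=O(4^{-N}),\qquad \sup_{k<N}|\tilde\eta_k-\eta_k|=O(4^{-N}),\qquad \sup_{k\ge N}|\tilde\eta_k|=o(1). \tag{7}$$

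It follows that $\nu(\tilde\eta)-\nu(\eta)=O(4^{-N})$. Moreover, $|\eta_N|\ge\theta/(2r_i)-o(1)$, so for large $N$

$$\mu(\tilde\eta)\le\sum_{k<N}2^{-k}|\eta_k|+o(2^{-N})\le\mu(\eta)-\frac{\theta}{4r_i}\,2^{-N}. \tag{8}$$

Since $u(\tau)=0$, we have $u(\tilde\xi)=r_iu(\xi)/(r_i+\delta\rho_i)$. By (i), $|u(\tilde\xi)|\le1$ for large $N$. The square root in the definition of $\beta$ changes by $O(\delta)$ if $|u(\xi)|<1$, and it does not decrease if $|u(\xi)|=1$. Hence

$$\beta(\tilde\xi)\ge\beta(\xi)-O(4^{-N}). \tag{9}$$

We claim that for some $\kappa>0$ and all large $N$ the point $(\tilde\xi,\tilde\eta)$ satisfies (1) and

$$\Phi(\tilde\xi,\tilde\eta)\ge\Phi(\xi,\eta)+\kappa\,2^{-N}. \tag{10}$$

We distinguish two cases.

(a) Let $i\notin J$. Then $\beta(\xi)>0$, and (8) and (9) give (1) as well as

$$\Phi(\tilde\xi,\tilde\eta)^2\ge\Phi(\xi,\eta)^2+\beta(\xi)\frac{\theta}{4r_i}\,2^{-N}-O(4^{-N}).$$

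Since $\Phi\le4$, this implies (10).

(b) Let $i\in J$ and $\gamma:=\gamma_i$. Then $\xi=\sigma e_\gamma$ and

$$|T\tilde\xi|=\frac{|\sigma r_iL_\gamma b_\gamma+\delta T\tau|}{r_i+\delta\rho_i}=L_\gamma+\frac\delta{r_i}\big(\sigma\langle b_\gamma,T\tau\rangle-L_\gamma\rho_i\big)+O(\delta^2).$$

Furthermore, $1+\sqrt{1-u(\tilde\xi)^2}\ge L_\gamma$. Indeed, both sides equal $2$ if $u_\gamma=0$, and otherwise $L_\gamma=1$.

Under the first alternative in (ii) we obtain $\beta(\tilde\xi)\ge\kappa'\delta$ for some $\kappa'>0$ and large $N$. Under the second alternative, $L_\gamma=1$ and $\sqrt{1-u(\tilde\xi)^2}$ is at least a positive multiple of $\sqrt\delta$, while $|T\tilde\xi|=1+O(\delta)$. So the same estimate holds. Together with $\mu(\tilde\eta)\le\mu(\eta)\le5$, this gives (1) and $\Phi(\tilde\xi,\tilde\eta)\ge\sqrt{3\kappa'}\,2^{-N}$. As $\Phi(\xi,\eta)=0$, the claim follows.

It remains to check (2) and (3). In (2), and in (3) for $k<N$, the left-hand side increases by at most $O(4^{-N})$ when $(\xi,\eta)$ is replaced by $(\tilde\xi,\tilde\eta)$. By (10), the right-hand side increases by at least $\kappa2^{-N}/N$. These inequalities therefore hold for large $N$. For $k\ge N$, (5) and (7) give, uniformly in $k$,

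$$|\tilde\eta_k|+q(\tilde\xi)\le1-\frac\theta{r_i}+o(1)<1.$$

Thus $(\tilde\xi,\tilde\eta)\in K$. □

**Lemma 3.5.** *Suppose that the balls $B(p_i,r_i)$, $i=1,\dots,n$, form a gap in $X$. Then there are $z$ as in (4), a vector $\alpha\in\mathcal A$ and distinct indices $i_1,\dots,i_m\in J$, $m=m(\alpha)$, with $\gamma_{i_j}=(\alpha,j)$ for all $j$. Moreover, $\alpha\preceq(1/r_1,\dots,1/r_n)$.*

**Proof.** Lemma 3.3 provides $z$, and $z\notin X$ because the balls form a gap.

Assume that $0\notin\operatorname{conv}\{b_{\gamma_i}:i\in J\}$. By separation in the span of these vectors, there is $\tau$ with $u(\tau)=0$ and $\sigma\langle b_{\gamma_i},T\tau\rangle<0$ for all $i\in J$. If $J=\emptyset$, we take $\tau=0$. Lemma 3.4 with $\rho=0$ then yields a common point in $X$, a contradiction.

Hence some convex combination of the vectors $b_{\gamma_i}$, $i\in J$, vanishes. Project it onto a space $\mathcal H_\alpha$ containing a vector with a positive coefficient. Since any $m-1$ of the vectors $b_{(\alpha,j)}$ are linearly independent, all $m$ of them occur. This gives the indices $i_1,\dots,i_m$.

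By (6) we have $\theta/r_{i_j}=\alpha_j$, and by (5) we have $\theta/r_i\le1$ for all $i$. As $\max\alpha=1$, it follows that $\max_i1/r_i=1/\theta$ and $\alpha\preceq(1/r_1,\dots,1/r_n)$. □

### 3.3 Minimax and minisum problems in the constructed spaces

**Theorem 3.1.** *(critical weights) For $X=X(\mathcal A,\chi)$ one has $\mathcal W(X)=\mathcal A^\uparrow$. For every $\alpha\in\mathcal A$, the balls with radii and centers*

$$r_j:=\frac1{\alpha_j},\qquad p_j:=(-r_je_{(\alpha,j)},0),\qquad j=1,\dots,m(\alpha), \tag{11}$$

*form a gap.*

**Proof.** Lemmas 2.1 and 3.5 give $\mathcal W(X)\subseteq\mathcal A^\uparrow$. By Lemmas 2.1 and 2.2, the reverse inclusion follows from the second assertion. To prove the latter, we abbreviate the index $(\alpha,j)$ by $j$.

The point $z:=(0,\mathbf 1)$ satisfies $z-p_j=r_jz_j$, so (4) holds. Lemma 3.4 with $\tau=0$ and $\rho=(1,\dots,1)$ shows that the balls $B(p_j,r_j+\delta)$ meet in $X$ for arbitrarily small $\delta>0$.

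Assume that $x=(t,y)\in X$ lies in all the balls $B(p_j,r_j)$. The first component of $(x-p_j)/r_j\in K$ is $\zeta^j:=e_j+t/r_j$. We claim that

$$1+\sqrt{1-u(\zeta^j)^2}\le L_j\qquad\text{for all }j.$$

For $\chi=0$ this holds because $L_j=2$. For $\chi=1$, the inequalities $u(\zeta^1)\le1$ and $u(\zeta^2)\ge-1$ force $u(t)=0$. Then $u(\zeta^j)=u_j$, and the claim holds with equality.

Since $\sum_jb_j=0$, some $j$ satisfies $\langle b_j,Tt\rangle\ge0$. For this $j$ we have $|T\zeta^j|\ge\langle b_j,T\zeta^j\rangle\ge L_j$, and therefore $\beta(\zeta^j)=0$. By Lemma 3.2(b), $(x-p_j)/r_j\notin X$, a contradiction. □

**Theorem 3.2.** *(minisum problems) (a) In $X(\mathcal A,1)$ every problem $(P_f)$ has an optimal solution.*

*(b) In $X(\mathcal A,0)$, for every $\alpha\in\mathcal A$ and the points (11), the function $x\mapsto\sum_j\|x-p_j\|$ does not attain its infimum.*

**Proof.** (a) Being convex and strictly increasing in each variable, $f$ is coercive on $\mathbb R^n_+$. So there is a minimizing sequence $(x_l)$ with $\|x_l-p_i\|\to r_i$ for all $i$, and $f(r)=v(P_f)$. If some $r_i$ is zero, then $x_l\to p_i$ and $p_i$ is optimal. If the balls $B(p_i,r_i)$ have a common point in $X$, then this point is optimal. It remains to exclude that they form a gap.

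Suppose that they do, and take $z$, $\alpha$ and $i_1,\dots,i_m$ from Lemma 3.5. Let $\mathbf e\in\mathbb R^n$ be the unit vector with index $i_3$. By convexity and strict monotonicity,

$$f(r-\delta\mathbf e)\le f(r)-c\delta\quad\text{for }0\le\delta\le r_{i_3},\qquad\text{where } c:=\frac{f(r)-f(r-r_{i_3}\mathbf e)}{r_{i_3}}>0 .$$

Near the interior point $r$, the function $f$ has a Lipschitz constant $M>0$ with respect to the maximum norm. Put $\rho_{i_3}:=-1$ and $\rho_i:=c/(2M)$ for $i\ne i_3$. Choose $\tau$ with

$$u(\tau)=0,\qquad T\tau=2\sigma\,(b_{(\alpha,1)}-b_{(\alpha,3)}).$$

Condition (i) of Lemma 3.4 holds because $u(\xi^{i_3})=0$. For condition (ii), let $i\in J$.

- If $\gamma_i=(\alpha,1)$, then $u_{\gamma_i}=1$ and $\rho_i>0$.
- If $\gamma_i=(\alpha,3)$, then $\sigma\langle b_{\gamma_i},T\tau\rangle=-2m/(m-1)<-2\le L_{\gamma_i}\rho_i$.
- In all other cases, $\sigma\langle b_{\gamma_i},T\tau\rangle=0<L_{\gamma_i}\rho_i$.

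By Lemma 3.4 there are arbitrarily small $\delta>0$ with

$$v(P_f)\le f(r+\delta\rho)\le f(r-\delta\mathbf e)+\frac{c\delta}2\le f(r)-\frac{c\delta}2 .$$

This contradicts $f(r)=v(P_f)$.

(b) For every non-zero $x=(t,y)\in X$, Lemma 3.2(b) gives $\beta(t/\|x\|)>0$, and hence $|Tt|<2\|x\|$. Every $x=(t,y)\in X$ differs from at least one of the points $p_j$, so

$$\sum_j\|x-p_j\|>\frac12\sum_j\big\langle b_{(\alpha,j)},\,Tt+2r_jb_{(\alpha,j)}\big\rangle=\sum_jr_j .$$

On the other hand, the infimum is at most $\sum_jr_j$, because the balls (11) form a gap. □

## 4 Solvability results for minimax location problems

### 4.1 Linear location problems without set-up costs

We can now show that Lemma 2.2 is the only restriction on the critical weights.

**Theorem 4.1.** *(characterization) For a set $\mathcal W$ of weight vectors the following statements are equivalent:*

*(i) $\mathcal W=\mathcal W(X)$ for some real Banach space $X$;*

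*(ii) $\mathcal W$ is admissible;*

*(iii) $\mathcal W=\mathcal W(X)$ for some real Banach space $X$ in which every problem $(P_f)$ is solvable.*

*If $\mathcal W\ne\emptyset$, they are also equivalent to*

*(iv) $\mathcal W=\mathcal W(X)$ for some real Banach space $X$ in which an unweighted Fermat-Torricelli problem is unsolvable.*

*If an admissible set is generated by finitely many vectors, then the spaces in (iii) and (iv) can be chosen isomorphic to $c_0$. If it is generated by countably many vectors, they can be chosen separable.*

**Proof.** Each of (iii) and (iv) implies (i), and (i) implies (ii) by Lemma 2.2. Let $\mathcal W$ be admissible and let $\mathcal A$ be a generating set, with its members scaled to have largest entry $1$. By Theorems 3.1 and 3.2, the space $X(\mathcal A,1)$ satisfies (iii), and for $\mathcal A\ne\emptyset$ the space $X(\mathcal A,0)$ satisfies (iv). Both spaces are isomorphic to $\ell_1(\Gamma)\times c_0$, which gives the last assertions. □

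**Corollary 4.1.** *Each of the following statements holds for a suitable equivalent norm on $c_0$.*

*(a) Every finite set has a Chebyshev center and every problem $(P_f)$ is solvable, but a prescribed non-constant weight vector $w$ with at least three entries is critical.*

*(b) Every finite set has a Chebyshev center, but some three-point set has no Fermat-Torricelli point.*

*(c) For a prescribed $m\ge3$, a weight vector is critical if and only if its largest entry occurs at least $m$ times, and every problem $(P_f)$ is solvable.*

**Proof.** A non-constant vector generates no constant vector. For (a) take $X(\{w/\max w\},1)$, and for (b) take $X(\{(1,\frac12,\frac12)\},0)$. For (c) take $X(\{(1,\dots,1)\},1)$, where the vector has $m$ entries. Now apply Theorems 3.1 and 3.2. □

**Remark 4.1.** *The spaces in (a) and (b) do not belong to (GC), so each of them answers [6, Problem 2.9] affirmatively. The assumption $\mathcal W\ne\emptyset$ in Theorem 4.1(iv) is necessary: in a space without gaps, the first paragraph of the proof of Theorem 3.2(a) shows that every $(P_f)$ is solvable. We do not determine all the admissible sets which can be realized by separable spaces.*

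### 4.2 Nonlinear location problems with set-up costs

By Lemmas 2.2 and 2.3, cost structures with at most two components are solvable in every Banach space. For the others, the question of the introduction has the following answer.

**Theorem 4.2.** *(transfer of solvability) Let $\mathcal F$ be a family of cost structures and $\varphi$ a cost structure with at least three components. The following statements are equivalent:*

*(i) $\varphi$ is solvable in every real Banach space in which all members of $\mathcal F$ are solvable;*

*(ii) for every $w\in\Lambda(\varphi)$ there are $\psi\in\mathcal F$ and $w'\in\Lambda(\psi)$ with $w\preceq w'$.*

*If (ii) fails, then (i) fails in a space isomorphic to $c_0$ in which every problem $(P_f)$ is solvable.*

**Proof.** Let (ii) hold and let $\varphi$ not be solvable in $X$. By Lemma 2.3, some $w\in\Lambda(\varphi)$ is critical. The corresponding $w'$ is critical by Lemma 2.2, so $\psi$ is not solvable in $X$. This proves (i).

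Now let $w\in\Lambda(\varphi)$ violate (ii). Theorem 4.1 gives a space $X$ isomorphic to $c_0$ with $\mathcal W(X)=\{w\}^\uparrow$ in which every $(P_f)$ is solvable. The set $\mathcal W(X)$ meets $\Lambda(\varphi)$ but none of the sets $\Lambda(\psi)$, $\psi\in\mathcal F$. Lemma 2.3 completes the proof. □

**Corollary 4.2.** *There is a real Banach space in which every problem $(P_f)$ is solvable, while a cost structure with $n\ge3$ components is solvable if and only if $h_1+a_1=\dots=h_n+a_n$.*

**Proof.** The set of all non-constant weight vectors with at least three entries is admissible. Take the space given by Theorem 4.1(iii). By Lemma 2.3, $\varphi$ is solvable there exactly when the functions $\varphi_i^{-1}$ agree on $(\lambda_0,\infty)$. One of them maps this interval onto $(0,\infty)$. Hence they agree if and only if the functions $\varphi_i$ coincide. □

### 4.3 The role of the dual problem

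Let $p_1,\dots,p_n$, $n\ge2$, be distinct points of a Banach space $X$. By [8, Theorem 4.2], applied without geometric constraint to the gauges $w_i\|\cdot\|$, the problem

$$(D_w)\qquad \sup\left\{-\sum_{i=1}^n\langle z_i^*,p_i\rangle:\ z_i^*\in X^*,\ \sum_{i=1}^nz_i^*=0,\ \sum_{i=1}^n\frac{\|z_i^*\|}{w_i}\le1\right\}$$

has an optimal solution and $v(D_w)=v(P_w)$. In [8] the dual variables are interpreted as forces attached to the given points. In the spaces of Theorem 4.1(iii), an optimal location can be missing only if one of these forces vanishes.

**Theorem 4.3.** *(dual criterion) Suppose that every problem $(P_f)$ is solvable in $X$. If $(D_w)$ has an optimal solution with $z_i^*\ne0$ for all $i$, then $(P_w)$ has an optimal solution.*

**Proof.** Put $\bar v:=v(P_w)$, $\lambda_i:=\|z_i^*\|/w_i>0$ and $d_i(x):=w_i\|x-p_i\|$. For all $x\in X$,

$$\sum_i\lambda_id_i(x)\ge\sum_i\langle z_i^*,x-p_i\rangle=\bar v .$$

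Since $\sum_i\lambda_i\le1$, this yields

$$\sum_i\lambda_i(d_i(x)-\bar v)^2\le\sum_i\lambda_id_i(x)^2-\bar v^2 .$$

Along a minimizing sequence of $(P_w)$ we see that the infimum of the right-hand side is at most zero. By assumption it is attained at some $\bar x$. Hence $d_i(\bar x)=\bar v$ for all $i$, and $\bar x$ solves $(P_w)$. □

**Example 4.1.** *Let $\alpha=(1,\frac12,\frac12)$ and $X=X(\{\alpha\},1)$, a renorming of $\mathbb R^7\times c_0$. By Theorem 3.1, a weight vector is critical exactly when at least two of its entries equal half of its largest entry. In particular, all finite sets have Chebyshev centers. By Theorem 3.2(a), all weighted Fermat-Torricelli problems are solvable as well. However, for*

$$p_1=(-e_{(\alpha,1)},0),\qquad p_2=(-2e_{(\alpha,2)},0),\qquad p_3=(-2e_{(\alpha,3)},0)$$

*the balls with radii $1,2,2$ form a gap. Thus a single set-up cost destroys solvability, since*

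$$\inf_{x\in X}\max\{\|x-p_1\|+1,\ \|x-p_2\|,\ \|x-p_3\|\}=2$$

*is not attained. Likewise, $v(P_\alpha)=1$ is not attained.*

*The functional $u^*(t,y):=u(t)$ has norm at most $1$ by (1). Hence $(u^*/3,-u^*/3,0)$ is feasible for $(D_\alpha)$. Its objective value is $1$, so it is optimal. In fact, every optimal dual solution has $z_3^*=0$. Otherwise a suitable convex combination with the solution just given would have three non-zero components, contrary to Theorem 4.3. So the point $p_3$ carries no force and has no influence on the optimal value, but its presence makes the problem unsolvable.*
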